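\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\newtheorem*{krr}{KRR Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\VHK}{V_{\mathrm{HK}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\RQ}{\mathcal R_{\mathrm{RQMC}}}
\newcommand{\RM}{\mathcal R_{\mathrm{MC}}}

\title{When Do Randomized Quasi-Monte Carlo Features Beat Monte Carlo in Kernel Ridge Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

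\begin{abstract}
For a target of smoothness $r\in[1/2,1]$, kernel ridge regression attains excess risk $n^{-2r/(2r+1)}$ with about $n^{1/(2r+1)}$ randomized quasi-Monte Carlo (RQMC) features \citep{HH}. The general guarantee for Monte Carlo (MC) features asks for $n^{2r/(2r+1)}$, which suggests a saving for every $r>1/2$. We ask how MC performs on those feature maps for which RQMC is accurate. Under each regularity condition used in that work to obtain the RQMC error $1/M$, we show that $n^{1/(2r+1)}$ MC features give the same risk once the ridge parameter is lowered. We then show that the mere existence of an RQMC rule with error $1/M$ bounds the third moment of the ridge leverage function. This leads to the worst-case risk of both methods for all $M\le n$, with lower bounds that match up to logarithmic factors. The optimal rate improves to $n^{-3r/(3r+1)}$, and RQMC saves a power of $n$ exactly when $r>2/3$. For features of bounded Hardy--Krause variation, the optimal rate is $n^{-4r/(4r+1)}$ and the threshold is $r=3/4$.
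\end{abstract}

\section{Introduction}

Random features \citep{RR07} turn kernel ridge regression (KRR) on $n$ observations into a linear regression in $M$ variables, at a cost of $O(nM^2)$. Monte Carlo (MC) features approximate the kernel with error $M^{-1/2}$. For many kernels, quasi-Monte Carlo features \citep{HSH} and their randomized version (RQMC) \citep{HH} reduce this error to nearly $M^{-1}$. As a consequence, $n^{1/(2r+1)}$ such features suffice for excess risk $n^{-2r/(2r+1)}$, where $r\in[1/2,1]$ is the smoothness of the target. These works compare this count with the $n^{2r/(2r+1)}$ MC features of \citet{RR17}, and infer a computational saving whenever $r>1/2$.

The two guarantees, however, rest on different hypotheses. The MC guarantee covers every bounded feature map. The RQMC guarantee covers only those maps whose kernel can be approximated at the rate $1/M$, and this property might help MC as well. We therefore ask: \emph{how many MC features are needed when the feature map admits an accurate RQMC rule?}

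In this paper, we answer the question up to logarithmic factors. First, under any of the three regularity conditions of \citet{HH}, MC features with a smaller ridge parameter achieve the same risk bound with the same number of features (Theorem~\ref{thm:match}). Second, the rate $n^{-2r/(2r+1)}$ is not optimal in this setting, because an accurate RQMC rule forces the ridge leverage function to be small (Theorem~\ref{thm:third}). Third, a real saving appears at the optimal rate, but only for sufficiently smooth targets (Theorem~\ref{thm:sharp}). Table~\ref{tab} gives the exponents, each of which comes with a matching lower bound.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcccc}
\hline
Feature maps & Optimal risk & RQMC & MC & Saving iff\\
\hline
RQMC error $1/M$ & $n^{-\frac{3r}{3r+1}}$ & $n^{\frac{3}{6r+2}}$ & $n^{\frac{\max(3,\,6r-1)}{6r+2}}$ & $r>2/3$\\
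Also of bounded variation & $n^{-\frac{4r}{4r+1}}$ & $n^{\frac{2}{4r+1}}$ & $n^{\frac{\max(2,\,4r-1)}{4r+1}}$ & $r>3/4$\\
\hline
\end{tabular}
\caption{The optimal worst-case risk and the number of features necessary and sufficient to attain it, up to logarithmic factors.}
\label{tab}
\end{table}

\subsection{Background on MC and RQMC Features}

Let $P_X$ be a distribution on $\mathcal X\subseteq\mathbb R^d$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$. A feature map is a bounded measurable function $\psi$ on $\mathcal X\times[0,1]^p$. We rescale it so that $|\psi|\le1$, and put $\psi_\omega=\psi(\cdot,\omega)$. The kernel and its approximation are
\[
K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\dd\omega,\qquad
K_M(x,x')=\frac1M\sum_{i=1}^M\psi(x,\omega_i)\psi(x',\omega_i).
\]
Their integral operators are $L=\int\psi_\omega\otimes\psi_\omega\dd\omega$ and $L_M=M^{-1}\sum_i\psi_{\omega_i}\otimes\psi_{\omega_i}$. For MC features, the $\omega_i$ are independent and uniform on $[0,1]^p$. For RQMC features, each $\omega_i$ is still uniform, but the points are dependent. Scrambled nets and randomly shifted low-discrepancy sequences are the standard examples.

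We use two measures of regularity for a function $\phi$ on $[0,1]^p$. For $\ell\in\mathbb N_0^p$, let $|\ell|=\sum_j\ell_j$, and let $\sigma_\ell^2(\phi)$ be the sum of the squared base-2 Walsh coefficients of $\phi$ with indices $\lfloor2^{\ell_j-1}\rfloor\le k_j<2^{\ell_j}$. Let $\VHK(\phi)$ be the Hardy--Krause variation anchored at $\one=(1,\dots,1)$. On any finite product grid containing $\one$, taking mixed differences gives
\begin{equation}\label{eq:HK}
\phi(y)=\sum_{z\ge y}\alpha_z,\qquad \alpha_{\one}=\phi(\one),\qquad\sum_{z\ne\one}|\alpha_z|\le\VHK(\phi).
\end{equation}
In particular, if some coordinates are fixed, the Vitali variation in the remaining ones is at most $\VHK(\phi)$.

\subsection{Literature Review}

Quasi-Monte Carlo feature maps were studied by \citet{ASYM}, and their guarantees in KRR are due to \citet{HSH} and \citet{HH}. Those guarantees are upper bounds, so they do not establish a separation from MC.

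For MC features, suppose that the effective dimension is $O(\lambda^{-\gamma})$. \citet{RR17} obtain the rate $n^{-2r/(2r+\gamma)}$ with
\begin{equation}\label{eq:RR}
M\asymp n^{\frac{1+\gamma(2r-1)}{2r+\gamma}}\log n
\end{equation}
features, and with fewer if the ridge leverage function is uniformly small. The recent extension of \citet{W26} has the same budget for $r\ge1/2$. \citet{DLM} derive sharp scaling laws under a strong concentration assumption on the eigenfunctions of the feature map. The bias term $\lambda^{1-\gamma}/M$ and the exponent $(2r+\gamma-1)/(2r+\gamma)$ that appear below also occur in their model, and the exponent occurs in \citet{RR17} for leverage sampling. Neither uniformly small leverage nor such concentration holds over the classes considered here. We work instead with a moment of the leverage function, which we deduce from the accuracy of RQMC.

Several of our tools come from elsewhere. The role of the leverage function is developed in \citet{Bach}. Our sample splitting is related to the control functionals of \citet{OGC}, and we use the stability of least squares at random points as in \citet{CDL}. Counting large leverages with a log-determinant is familiar from linear bandits \citep{APS} and online row sampling \citep{CMP}. The dyadic factorization of anchored boxes is standard in discrepancy theory; see \citet{MNT}.

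\subsection{Organization}

Section~\ref{sec:lev} states our conditions and bounds the leverage function. Section~\ref{sec:krr} compares MC and RQMC features in KRR. Section~\ref{sec:ex} describes the examples behind the lower bounds. The appendices contain the proofs.

\section{Leverage Bounds from Kernel Approximation}\label{sec:lev}

In this section, we show what the accuracy of RQMC implies about the feature map itself. The ridge leverage function and the effective dimension are
\[
\tau_\lambda(\omega)=\langle\psi_\omega,(L+\lambda)^{-1}\psi_\omega\rangle,\qquad
\mathcal N(\lambda)=\tr\big(L(L+\lambda)^{-1}\big)=\int\tau_\lambda\dd\omega .
\]
Boundedness gives $\tau_\lambda\le1/\lambda$. We write $\|\cdot\|_q$ for the norm of $L^q([0,1]^p)$.

\subsection{Feature Maps with an Accurate RQMC Rule}

\begin{condition}\label{c:A}
There are constants $C_0,a>0$ and, for every $M=2^m$ with $m\ge1$, random points $\omega_1,\dots,\omega_M$, each uniform on $[0,1]^p$, such that
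\[
\sup_{x,x'}\E|K_M(x,x')-K(x,x')|^2\le C_0\frac{\log^{2a}M}{M^2}.
\]
\end{condition}

This is weaker than KRR Condition 1 of \citet{HH}, which asks for a deterministic bound. From now on, RQMC features are points as in Condition~\ref{c:A}. Our upper bounds hold equally with powers of any other fixed base.

The next theorem is the basis of our comparison (see Appendix~\ref{pf:third} for a proof).

\begin{theorem}\label{thm:third}
Under Condition~\ref{c:A}, there is $C=C(C_0,a)$ such that for every $P_X$ and $\lambda\in(0,1]$,
\[
\mathcal N(\lambda)\le\|\tau_\lambda\|_3\le C\lambda^{-2/3}\log^{(2a+1)/3}(e/\lambda).
\]
\end{theorem}

\begin{remark}
The conclusion does not mention the RQMC points, so it can be used to analyze MC. The proof relies on randomization. A feature with leverage much larger than $M$ creates an error in $L_M$ that the other features cannot cancel, and a rule with uniform marginals cannot avoid such features.
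\end{remark}

\subsection{Feature Maps with Further Regularity}

\begin{condition}\label{c:B}
For all $x,x'\in\mathcal X$ and $\ell\in\mathbb N_0^p$, we have $\sigma_\ell^2\big(\psi(x,\cdot)\psi(x',\cdot)\big)\le C_02^{-|\ell|}$.
\end{condition}

\begin{remark}\label{rk:B}
\citet{HH} prove the rate $1/M$ under three regularity conditions, and each implies Condition~\ref{c:B}. For their Condition 1, which covers the Gaussian and Cauchy kernels, and their Condition 2 with all $A_j=0$, this is their Remark 2.8 and Lemma A.5; see also \citet{Liu}. Their Condition 3 bounds $\VHK(\psi(x,\cdot)\psi(x',\cdot))$, and Lemma~\ref{lem:walsh} applies.
\end{remark}

\begin{condition}\label{c:C}
For all $x\in\mathcal X$, we have $\VHK(\psi(x,\cdot))\le C_0$.
\end{condition}

Examples are the min kernel, with $\psi(x,\omega)=\one\{\omega\le x\}$, the Brownian bridge kernel, with $\psi(x,\omega)=\one\{\omega\le x\}-x$, and their tensor products. Such features satisfy a stronger bound (see Appendix~\ref{pf:second} for a proof).

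\begin{theorem}\label{thm:second}
Under Condition~\ref{c:C}, there is $C=C(C_0,p)$ such that for every $P_X$ and $\lambda\in(0,1]$,
\[
\mathcal N(\lambda)\le\|\tau_\lambda\|_2\le C\lambda^{-1/2}\log^{p}(e/\lambda).
\]
\end{theorem}

The two theorems give the cases $\gamma=2/3$ and $\gamma=1/2$ of the moment bound
\begin{equation}\label{eq:moment}
\|\tau_\lambda\|_q\le C\lambda^{-\gamma}\log^C(e/\lambda)\quad\text{for all }\lambda\in(0,1],\qquad q=\frac1{1-\gamma}.
\end{equation}

\section{Comparison of MC and RQMC in Kernel Ridge Regression}\label{sec:krr}

\subsection{Background on Ridge Regression with Features}

Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ and independent of the features. Put $\phi(x)=M^{-1/2}(\psi(x,\omega_i))_{i\le M}$. The estimator is $\hat f_{\lambda,M}=\hat w^\top\phi$, where $\hat w$ minimizes
\[
\frac1n\sum_{i=1}^n\big(Y_i-w^\top\phi(X_i)\big)^2+\lambda|w|^2 .
\]
Let $f$ be the projection of $\E[Y\mid X=\cdot\,]$ onto the closure of the range of $L$. Almost every $\psi_\omega$ lies in this closure. Hence the excess risk of $\hat f_{\lambda,M}$ over the reproducing kernel Hilbert space of $K$ equals $\|\hat f_{\lambda,M}-f\|^2$ almost surely.

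\begin{krr}
We have $\E[Y^2\mid X]\le\sigma^2$, and $f=L^rg$ with $r\in[1/2,1]$ and $\|g\|\le R$.
\end{krr}

This follows from KRR Conditions 2 and 3 of \citet{HH}. Throughout, $2\le M\le n$ and $n$ exceeds an absolute constant. We write $A\lesssim B$ if $A\le CB\log^Cn$, where $C$ depends only on $p$ and the constants in the hypotheses, and $A\approx B$ if $A\lesssim B\lesssim A$. We call $\lambda$ \emph{admissible} if $C_1n^{-1}\log n\le\lambda\le1$, for a sufficiently large absolute constant $C_1$.

\subsection{Monte Carlo Features with a Smaller Ridge Parameter}

Our first comparison is at the risk level considered by \citet{HH} (see Appendix~\ref{pf:match} for a proof).

\begin{theorem}\label{thm:match}
Assume Condition~\ref{c:B} and the KRR Condition. For MC features and admissible $\lambda$,
\[
\E\|\hat f_{\lambda,M}-f\|^2\lesssim\lambda+M^{-2r}+\frac Mn .
\]
In particular, $M=\lceil n^{1/(2r+1)}\rceil$ and $\lambda=n^{-2r/(2r+1)}$ give $\E\|\hat f_{\lambda,M}-f\|^2\lesssim n^{-2r/(2r+1)}$.
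\end{theorem}

\begin{remark}
These are the feature count and the risk of \citet[Theorem 3.2]{HH}, where $\lambda\asymp n^{-1/(2r+1)}$. By Remark~\ref{rk:B}, the result covers all three of their classes of kernels. The smaller ridge parameter lets the regression correct for the uneven spacing of independent features, while the variance remains of order $M/n$.
\end{remark}

\subsection{Sharp Rates for Both Methods}

The moment bound gives faster rates for both methods (see Appendix~\ref{pf:upper} for a proof).

\begin{theorem}\label{thm:upper}
Assume the KRR Condition and \eqref{eq:moment} for some $\gamma\in(0,1)$, and let $\lambda$ be admissible. For RQMC features,
\begin{equation}\label{eq:upQ}
\E\|\hat f_{\lambda,M}-f\|^2\lesssim\lambda^{2r}+\frac{\lambda^{-\gamma}}n+M^{-2r}.
\end{equation}
For MC features,
\begin{equation}\label{eq:upM}
\E\|\hat f_{\lambda,M}-f\|^2\lesssim\lambda^{2r}+\frac{\lambda^{-\gamma}}n+M^{-2r}+M^{-1/\gamma}+\frac{\lambda^{1-\gamma}}M .
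\end{equation}
\end{theorem}

\begin{remark}
The bound \eqref{eq:upM} does not require $M\ge\sup_\omega\tau_\lambda(\omega)$. It therefore applies when $L_M+\lambda$ is not a spectral approximation of $L+\lambda$.
\end{remark}

A \emph{problem} consists of a feature map, its RQMC points, and a law of $(X,Y)$. Fix $p$, $r$, and constants $C_0\ge64$, $a\ge1/2$, $R\ge4$ and $\sigma^2\ge2$. Let $\mathcal P_{2/3}$ be the class of problems that satisfy Condition~\ref{c:A} and the KRR Condition. Let $\mathcal P_{1/2}$ be the subclass that also satisfies Condition~\ref{c:C}. For each type of features, define the worst-case risk
\[
\mathcal R(n,M)=\inf_{\hat\lambda}\ \sup_{\mathcal P_\gamma}\ \E\|\hat f_{\hat\lambda,M}-f\|^2 ,
\]
where $\hat\lambda>0$ may depend on the data, the features, $\psi$ and $P_X$. The following is our main result (see Appendix~\ref{pf:sharp} for a proof).

\begin{theorem}\label{thm:sharp}
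Let $\gamma\in\{1/2,2/3\}$, and let $M\le n$ be a power of two. On $\mathcal P_\gamma$,
\begin{align*}
\RQ(n,M)&\approx n^{-\frac{2r}{2r+\gamma}}+M^{-2r},\\
\RM(n,M)&\approx n^{-\frac{2r}{2r+\gamma}}+M^{-2r}+M^{-1/\gamma}+n^{\gamma-1}M^{-\gamma}.
\end{align*}
Moreover, every estimator has worst-case risk $\gtrsim n^{-2r/(2r+\gamma)}$ on $\mathcal P_\gamma$.
\end{theorem}

\begin{remark}
Suppose that $r\le1-\gamma/2$. Then $2r\gamma\le1$, so $M^{-1/\gamma}\le M^{-2r}$, and
\[
n^{\gamma-1}M^{-\gamma}\le\big(n^{-\frac{2r}{2r+\gamma}}\big)^{1-\frac\gamma{2r}}\big(M^{-2r}\big)^{\frac\gamma{2r}} .
\]
Thus $\RM\approx\RQ$ for \emph{every} number of features. For general $r$, the optimal risk is reached at
\[
M_{\mathrm{RQMC}}\approx n^{\frac1{2r+\gamma}},\qquad M_{\mathrm{MC}}\approx n^{\frac{\max(1,\,2r+\gamma-1)}{2r+\gamma}},
\]
where we use $2r\gamma\le2r+\gamma-1$. This gives Table~\ref{tab}. The MC exponent is strictly smaller than that in \eqref{eq:RR} for all $r\in(1/2,1)$, even with the improved value of $\gamma$ inserted there.
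\end{remark}

\begin{remark}
On $\mathcal P_{2/3}$, where Condition~\ref{c:B} is not assumed, $n^{1/(2r+1)}$ MC features attain the risk $n^{-2r/(2r+1)}$ exactly when $r\le3/4$. So Condition~\ref{c:B} cannot be replaced by Condition~\ref{c:A} in Theorem~\ref{thm:match}.
\end{remark}

\begin{remark}
Our results concern powers of $n$ in the worst case. They leave room for gains by constant or logarithmic factors, and for gains on particular problems. The upper bounds are in expectation, while \citet{HH} give tail bounds. Our classes also omit their continuity assumption on $\omega\mapsto\psi_\omega$, which the upper bounds do not need and the examples below do not satisfy.
\end{remark}

\section{Examples}\label{sec:ex}

In this section, we give two examples in which no choice of $\lambda$ lets MC match RQMC. In both, $p=1$ and $Y=f(X)+\varepsilon$, with independent standard normal noise. The RQMC points are the van der Corput sequence with a uniform random shift modulo one. For $M=2^m$, they form a shifted grid of spacing $1/M$.

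\paragraph{Example 1: the min kernel.}
Let $\psi(x,\omega)=\one\{\omega\le x\}$, so that $K(x,x')=\min(x,x')$ and $|K_M-K|\le1/M$. For each $k\ge1$, form a block of $\lfloor2^k/(4k^2)\rfloor$ atoms with spacing $2^{-k}$, each of mass $2^{-k}$. Place the blocks in disjoint subintervals of $(0,1/2)$, and put the remaining mass, which exceeds $1/2$, at $x=1$. Let $f(x)=x=K(x,1)$. Then $f=Lg$ with $\|g\|\le\sqrt2$, so this fixed problem belongs to $\mathcal P_{1/2}$ for every $r$.

\paragraph{Example 2: Hadamard features.}
Let $N\ge2$ be a power of two and $\mathcal X=\{0,1,\dots,N\}$. Give mass $1/2$ to $0$ and mass $1/(2N)$ to each other point. Write $2N\omega=eN+j+t$ with $e\in\{0,1\}$, $j\in\{0,\dots,N-1\}$ and $t\in[0,1)$. For an $N\times N$ Hadamard matrix $H$, set
\[
\psi(0,\omega)=1,\qquad\psi(x,\omega)=\beta\,(-1)^{e+\lfloor2^xt\rfloor}H_{xj}\quad(x\ge1),\qquad\beta=N^{-1/4}.
\]
For uniform $\omega$, the signs $\psi(x,\omega)/\beta$, $x\ge1$, are independent and symmetric. Thus $K=\operatorname{diag}(1,\beta^2,\dots,\beta^2)$. Let $f=\one_{\{0\}}=L(2f)$. With the columns of $H$ ordered as in Lemma~\ref{lem:had}, this problem belongs to $\mathcal P_{2/3}$ for every $r$ and $N$.

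\medskip
The next bound allows $\lambda$ to be chosen with knowledge of $f$ (see Appendix~\ref{pf:oracle} for a proof).

\begin{theorem}\label{thm:oracle}
Take $\gamma=1/2$ in Example 1, or $\gamma=2/3$ and a suitable $N=N(n,M)$ in Example 2. Suppose that $n^{\gamma/(1+\gamma)}\le M\le n^{2/3}$. For MC features, with probability at least $1/3$,
\[
\inf_{\lambda>0}\|\hat f_{\lambda,M}-f\|^2\gtrsim n^{\gamma-1}M^{-\gamma}.
\]
\end{theorem}

\begin{remark}
Example 1 does not depend on $n$ or $M$. With $M\asymp n^{2/5}$, its risk is $\lesssim n^{-4/5}$ for RQMC features, and $\gtrsim n^{-7/10}$ for MC features however $\lambda$ is tuned. The same separation holds with the scrambled van der Corput sequence, which also gives $|K_M-K|\le1/M$.
\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Proofs of the Results in Sections~\ref{sec:lev}--\ref{sec:ex}}

For $A\subseteq[0,1]^p$, let $|A|$ be its measure and $L_A=\int_A\psi_\omega\otimes\psi_\omega\dd\omega$. Define $S:L^2([0,1]^p)\to L^2(P_X)$ by $Sv=\int v(\omega)\psi_\omega\dd\omega$, so that $SS^*=L$. We write $C_2$ for a sufficiently large absolute constant.

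\subsection{Proof of Theorem~\ref{thm:third}}\label{pf:third}

Let $W=(L+\lambda)^{-1/2}$, and take the RQMC points with $M=2^m$. Let $(\kappa_j,e_j)$ be the eigenpairs of $WL_MW$. Since $WLW\preceq I$,
\[
\lambda^{-2}\|L_M-L\|_{\HS}^2\ge\sum_j\langle e_j,W(L_M-L)We_j\rangle^2\ge\sum_j(\kappa_j-1)_+^2 .
\]
The Gram matrix $\big(M^{-1}\langle W\psi_{\omega_i},W\psi_{\omega_k}\rangle\big)_{i,k}$ has the same nonzero eigenvalues as $WL_MW$, and its diagonal entries are $\tau_\lambda(\omega_i)/M$. The eigenvalues of a symmetric matrix majorize its diagonal, so convexity gives
\[
\sum_j(\kappa_j-1)_+^2\ge\sum_{i=1}^M\Big(\frac{\tau_\lambda(\omega_i)}M-1\Big)_+^2 .
\]
Now take expectations. Each $\omega_i$ is uniform, and $\|L_M-L\|_\HS^2=\iint|K_M-K|^2\dd P_X\dd P_X$. Hence
\[
\lambda^2\int(\tau_\lambda-M)_+^2\dd\omega\le C_0\frac{\log^{2a}M}M .
\]
Where $2M<\tau_\lambda\le4M$, we have $\tau_\lambda^3\le16M(\tau_\lambda-M)^2$. This set therefore contributes at most $16C_0\log^{2a}M$ to $\lambda^2\int\tau_\lambda^3$. It is empty when $M>1/\lambda$, and the set $\{\tau_\lambda\le4\}$ contributes at most $64$. Summing over $m$ proves the theorem.\qed

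\subsection{Proof of Theorem~\ref{thm:second}}\label{pf:second}

Let $k=\lceil\log_2(1/\lambda)\rceil$. Put $\psi'(x,\omega)=\psi(x,\bar\omega)$, where $\bar\omega$ rounds each coordinate of $\omega\in(0,1]^p$ up to a multiple of $2^{-k}$. Rounding one coordinate at a time shows that $\int|\psi-\psi'|\dd\omega\le pC_02^{-k}$ for each $x$. Thus
\begin{equation}\label{eq:round}
\int\|\psi_\omega-\psi'_\omega\|^2\dd\omega\le2pC_0\lambda .
\end{equation}

By \eqref{eq:HK}, $\psi'(x,\omega)=\sum_z\alpha_z(x)\one\{\omega\le z\}$ with $\sum_z|\alpha_z(x)|\le1+C_0$. Consider the half-open dyadic boxes $E$ whose sides are all at least $2^{-k}$. Each $(0,z]$ is a disjoint union of at most $(k+1)^p$ of them, and each $\omega$ lies in $(k+1)^p$ of them. Therefore
\[
\psi'(x,\omega)=\sum_Eb_E(x)\one_E(\omega),\qquad\sum_Eb_E(x)^2\le(1+C_0)^2(k+1)^p .
\]
We can now write
\[
\|\tau_\lambda\|_2^2=\sum_E\big\langle b_E,(L+\lambda)^{-1}S(\tau_\lambda\one_E)\big\rangle
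+\int\tau_\lambda(\omega)\big\langle\psi_\omega-\psi'_\omega,(L+\lambda)^{-1}\psi_\omega\big\rangle\dd\omega .
\]
The operator $(L+\lambda)^{-1}S$ has norm at most $\lambda^{-1/2}$. By Cauchy--Schwarz, the first term is at most $(1+C_0)(k+1)^p\lambda^{-1/2}\|\tau_\lambda\|_2$. By \eqref{eq:round}, the second is at most $(2pC_0/\lambda)^{1/2}\|\tau_\lambda\|_2$. Dividing by $\|\tau_\lambda\|_2$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:match}}\label{pf:match}

We begin with two lemmas that are also used for Theorem~\ref{thm:upper}. The first is a standard bias--variance bound in the manner of \citet{CDV}. Let $Q=\lambda(L_M+\lambda)^{-1}$.

\begin{lemma}\label{lem:risk}
Assume the KRR Condition. If each $\omega_i$ is uniform and $\lambda$ is admissible, then
\[
\E\|\hat f_{\lambda,M}-f\|^2\le C\,\E\|Qf\|^2+C\,\frac{1+\min\{M,\mathcal N(\lambda)\}}n .
\]
\end{lemma}

\begin{proof}
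Condition on the features. Let $\Gamma=\E[\phi(X)\phi(X)^\top]$, with empirical version $\hat\Gamma$, and let $\varphi=(\Gamma+\lambda)^{-1/2}\phi$. Then $|\varphi|^2\le1/\lambda$ and $\E|\varphi(X)|^2=\mathcal N_M:=\tr(L_M(L_M+\lambda)^{-1})$. Put $w_\lambda=(\Gamma+\lambda)^{-1}\E[Y\phi(X)]$ and $f_\lambda=w_\lambda^\top\phi=f-Qf$. With $Z_i=(Y_i-f_\lambda(X_i))\varphi(X_i)$, the normal equations give
\[
\hat w-w_\lambda=(\hat\Gamma+\lambda)^{-1}(\Gamma+\lambda)^{1/2}\bar Z,\qquad\bar Z=\frac1n\sum_i(Z_i-\E Z_i).
\]
Since $r\ge1/2$, we have $f=Sv$ with $\|v\|_2\le R$, and so $|f|\le R$. It follows that
\[
\E|\bar Z|^2\le\frac{4(\sigma^2+R^2)\mathcal N_M}n+\frac{2\|Qf\|^2}{n\lambda}.
\]

On the event $\hat\Gamma+\lambda\succeq(\Gamma+\lambda)/2$, we have $\|\hat f_{\lambda,M}-f_\lambda\|\le2|\bar Z|$. The complement depends only on the $X_i$ and has probability $O(n^{-2})$ by Lemma~\ref{lem:conc}. There we use $\|\hat f_{\lambda,M}\|^2\le|\hat w|^2\le(n\lambda)^{-1}\sum_iY_i^2$, which gives a contribution $O(1/n)$.

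Finally, $\mathcal N_M\le M$. Also $\E\mathcal N_M\le\mathcal N(\lambda)$, because $\mathcal N_M$ is concave in $L_M$ and $\E L_M=L$.
\end{proof}

To bound the bias, set
\[
\mu=\lambda+1/M,\qquad u=(L+\mu)^{-1}f,\qquad h(\omega)=\langle u,\psi_\omega\rangle .
\]
The spectral theorem gives $\|u\|\le R\mu^{r-1}$ and $\|h\|_2\le R$. Since $f=\mu u+L_Mu+(L-L_M)u$ and $\|QL_M\|\le\lambda$,
\begin{equation}\label{eq:bias}
\|Qf\|\le2R\mu^r+\|Q(L-L_M)u\| .
\end{equation}
For MC features, let $\eta=M\lambda$ and $m=\lfloor M/2\rfloor$, and define
\[
\Sigma_j=\sum_{i\le j}\psi_{\omega_i}\otimes\psi_{\omega_i},\qquad Q_j=\eta(\Sigma_j+\eta)^{-1},\qquad s_j(\omega)=\langle\psi_\omega,Q_j\psi_\omega\rangle .
\]
Then $Q_M=Q$. The residual $s_j(\omega)\in[0,1]$ decreases in $j$ and increases in $\eta$.

\begin{lemma}\label{lem:split}
For MC features, $\displaystyle\E\|Qf\|^2\le8R^2\mu^{2r}+\frac4M\,\E\int h^2s_m\dd\omega$.
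\end{lemma}

\begin{proof}
We have $(L-L_M)u=M^{-1}\sum_i\big(Lu-h(\omega_i)\psi_{\omega_i}\big)=\zeta_1+\zeta_2$, where $\zeta_1$ collects the indices $i\le m$. The summands are independent and centered. Since $Q^2\preceq Q\preceq Q_m$, and $Q_m$ is independent of $\zeta_2$,
\[
\E\|Q\zeta_2\|^2\le\E\langle\zeta_2,Q_m\zeta_2\rangle\le\frac{M-m}{M^2}\,\E\int h^2s_m\dd\omega .
\]
Using the last $m$ features in place of the first $m$ gives the same bound for $\zeta_1$, with factor $m/M^2$. Substitute both into \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Let $k\ge0$ be the largest integer with $2^k(k+1)^p\le m/(C_2\log n)$. If there is none, then $M\lesssim1$, and the theorem follows from Lemma~\ref{lem:risk} and $\|Qf\|\le R$. Otherwise $2^k\gtrsim M$.

Let $\Pi$ be the projection, in the variable $\omega$, onto the Walsh functions of levels $|\ell|\le k$. There are at most $2^k(k+1)^p$ of them, all with values $\pm1$. By Lemma~\ref{lem:conc}, their empirical Gram matrix at $\omega_1,\dots,\omega_m$ is $\succeq I/2$ with probability $1-O(1/n)$. On this event, every linear combination $G$ of them with coefficients in $L^2(P_X)$ satisfies
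\begin{equation}\label{eq:MZ}
\int\|G(\omega)\|^2\dd\omega\le\frac2m\sum_{i\le m}\|G(\omega_i)\|^2 .
\end{equation}

Put $F(\omega)=h(\omega)\psi_\omega=\int\psi(\cdot,\omega)\psi(x',\omega)u(x')\dd P_X(x')$. Cauchy--Schwarz and Condition~\ref{c:B} give
\[
\int\|F-\Pi F\|^2\dd\omega\le C_0\|u\|^2\sum_{|\ell|>k}2^{-|\ell|}\lesssim\frac{\mu^{2r-2}}M .
\]
Note that $h^2s_m=\|Q_m^{1/2}F\|^2$. Applying \eqref{eq:MZ} to $G=Q_m^{1/2}\Pi F$ yields
\[
\int h^2s_m\dd\omega\le2\int\|F-\Pi F\|^2\dd\omega+\frac8m\sum_{i\le m}\Big(\|(F-\Pi F)(\omega_i)\|^2+h(\omega_i)^2s_m(\omega_i)\Big).
\]
For $i\le m$ we have $s_m(\omega_i)\le\eta$, because $\psi_{\omega_i}\otimes\psi_{\omega_i}\preceq\Sigma_m$. Outside the event above, the left side is at most $R^2$. Taking expectations,
\[
\frac1M\,\E\int h^2s_m\dd\omega\lesssim\frac{\mu^{2r-2}}{M^2}+\lambda+\frac1{nM}\lesssim\lambda+M^{-2r}.
\]
Lemmas~\ref{lem:risk} and~\ref{lem:split} complete the proof.
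\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

The main step is to bound the set of features that an MC sample approximates poorly.

\begin{lemma}\label{lem:tail}
Assume \eqref{eq:moment}, and let $M\ge4$ and $\lambda$ be admissible. For MC features, uniformly in $\theta\in(0,1]$,
\[
\E\,|\{s_m>\theta\}|\lesssim\lambda\theta^{-q}+M^{-1}\theta^{1-q}.
\]
\end{lemma}

\begin{proof}
Within this proof, raise $\eta$ to $M\lambda+C_2\theta\log n$. This can only increase $s_m$. Let $k=\lfloor m/2\rfloor$ and $\nu=\eta/k\ge1/n$. It suffices to prove the bound $\nu\theta^{-q}$, and we may assume that $\nu\le1$.

Let $D=\{\nu\tau_\nu>\theta/8\}$. Since $\gamma q=q-1$, \eqref{eq:moment} gives
\[
T:=\int_D\tau_\nu\dd\omega\le(8\nu/\theta)^{q-1}\|\tau_\nu\|_q^q\lesssim\theta^{1-q},\qquad|D|\le8\nu T/\theta\lesssim\nu\theta^{-q}.
\]
The vectors $\one_{D^c}(\omega_i)(L+\nu)^{-1/2}\psi_{\omega_i}$ have squared norm at most $k/(8C_2\log n)$. By Lemma~\ref{lem:conc}, with probability $1-O(1/n)$ we have $\Sigma_k/k\succeq L-L_D-(L+\nu)/2$. With $B=kL_D$, this reads
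\begin{equation}\label{eq:good}
\Sigma_k+B+\eta\succeq\tfrac k2(L+\nu).
\end{equation}
Call this event $\mathcal G$. It depends only on the first $k$ features.

The operator $B$ is not available to the estimator. We show that it matters for few of the next $k$ features. Using Fredholm determinants, define
\[
\Phi_j=\log\det\big(I+(\Sigma_j+B)/\eta\big)-\log\det\big(I+\Sigma_j/\eta\big)\ge0 .
\]
The rank-one update formula gives
\[
\Phi_j-\Phi_{j+1}=\log\Big(1+\frac{s_j(\omega_{j+1})}\eta\Big)-\log\Big(1+\big\langle\psi_{\omega_{j+1}},(\Sigma_j+B+\eta)^{-1}\psi_{\omega_{j+1}}\big\rangle\Big)\ge0 .
\]
Suppose that $\mathcal G$ holds, $j\ge k$, and $\omega_{j+1}\in\{s_j>\theta\}\setminus D$. The first logarithm is at least $\theta/(2\eta)$, since $\theta\le\eta$. By \eqref{eq:good}, the second is at most $2\tau_\nu(\omega_{j+1})/k\le\theta/(4\eta)$. Hence there are at most $4\eta\Phi_k/\theta$ such indices $j$.

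To bound $\Phi_k$, let $b_i\le1/\nu$ be the eigenvalues of $(\Sigma_k+\eta)^{-1/2}B(\Sigma_k+\eta)^{-1/2}$. We use $\log(1+b)\le(1+\log(1+b))\,b/(1+b)$ and \eqref{eq:good}. On $\mathcal G$,
\[
\Phi_k=\sum_i\log(1+b_i)\lesssim\sum_i\frac{b_i}{1+b_i}=\tr\big(B(\Sigma_k+B+\eta)^{-1}\big)\le2T .
\]

For $k\le j<2k$, the point $\omega_{j+1}$ is independent of $(\one_{\mathcal G},s_j)$, and $s_j\ge s_m$. Taking the expectation of the count therefore gives
\[
k\,\E\big[\one_{\mathcal G}\,|\{s_m>\theta\}\setminus D|\big]\lesssim\eta T/\theta\lesssim k\nu\theta^{-q}.
\]
Divide by $k$, and add $|D|$ and $\PP(\mathcal G^c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\mathcal N(\lambda)\lesssim\lambda^{-\gamma}$, Lemma~\ref{lem:risk} reduces the theorem to a bound on $\E\|Qf\|^2$. For RQMC features, Condition~\ref{c:A} gives $\E\|(L-L_M)u\|^2\lesssim M^{-2}\mu^{2r-2}\le\mu^{2r}$. Together with \eqref{eq:bias}, this proves \eqref{eq:upQ}.

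For MC features we may assume that $M\ge4$, since $\|Qf\|\le R$. We claim that every set $A$ of positive measure satisfies
\begin{equation}\label{eq:weight}
\int_Ah^2\dd\omega=\|L_A^{1/2}u\|^2\le4R^2|A|^{2r-1}.
\end{equation}
Split $u=u_1+u_2$ according to whether the eigenvalues of $L$ exceed $|A|$ or not. Then $\|u_1\|\le R|A|^{r-1}$ and $\|L^{1/2}u_2\|\le R|A|^{r-1/2}$. The claim follows by using $L_A\preceq|A|\,I$ for $u_1$ and $L_A\preceq L$ for $u_2$.

Let $\alpha=2r-1\in[0,1]$. By \eqref{eq:weight}, Jensen's inequality and Lemma~\ref{lem:tail},
\[
\E\int h^2s_m\dd\omega=\int_0^1\E\int_{\{s_m>\theta\}}h^2\dd\omega\dd\theta
\lesssim\int_0^1\Big(\min\{1,\lambda\theta^{-q}\}^\alpha+\min\{1,M^{-1}\theta^{1-q}\}^\alpha\Big)\dd\theta .
\]
For $\epsilon\in[1/n,1]$ and fixed $t>0$, splitting at $\theta=\epsilon^{1/t}$ shows that $\int_0^1\min\{1,\epsilon\theta^{-t}\}^\alpha\dd\theta\lesssim\epsilon^{1/t}+\epsilon^\alpha$. Hence
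\[
\frac1M\,\E\int h^2s_m\dd\omega\lesssim\frac{\lambda^{1/q}+M^{-1/(q-1)}+\mu^{2r-1}}M\le\frac{\lambda^{1-\gamma}}M+M^{-1/\gamma}+\mu^{2r}.
\]
Lemma~\ref{lem:split} now gives \eqref{eq:upM}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{pf:oracle}

Let $\delta$ be the smallest number of the form $2^{-k}$ that is at least $(M/n)^\gamma\log^2n$. In Example 1, let $x_1<\dots<x_N$ be the block of spacing $\delta$, and let $J=\{2,\dots,N-1\}$. In Example 2, take $N=1/(2\delta)$, $x_j=j$ and $J=\{1,\dots,N\}$. In both cases each $x_j$ has mass $\delta$. The range of $M$ ensures that
\[
M\delta\ge\log^2n,\qquad1/\delta\lesssim N\le1/\delta,\qquad N\to\infty .
\]
Below, ``with high probability'' means with probability $1-o(1)$, uniformly in $M$. None of the events depends on $\lambda$.

Write $\hat f=\hat f_{\lambda,M}$, $\Delta=\hat f-f$ and $\Delta_j=\Delta(x_j)$. The normal equations are
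\begin{equation}\label{eq:normal}
\lambda\hat f(x)=\sum_{x'}K_M(x,x')\rho(x'),\qquad\rho(x')=\frac1n\sum_{i:X_i=x'}\big(Y_i-\hat f(x')\big).
\end{equation}
Let $n_j$ be the number of observations at $x_j$, and put
\[
z_j=\frac1{n\delta}\sum_{i:X_i=x_j}\varepsilon_i,\qquad y_j=\frac{\rho(x_j)}\delta=z_j-\frac{n_j}{n\delta}\Delta_j\qquad(j\in J).
\]
By Chernoff's bound, all $n_j$ lie in $[n\delta/2,2n\delta]$ with high probability. Given the design, the $z_j$ are independent centered normal variables with variances $n_j/(n\delta)^2$. So, with high probability,
\begin{equation}\label{eq:z}
|y-z|\le2\|\Delta\|/\sqrt\delta,\qquad\delta|z|^2\ge cN/n\gtrsim1/(n\delta).
\end{equation}

We claim that, with high probability, there is a vector $v\in\mathbb R^J$ depending only on the features such that, for every $\lambda$ and some $t=t(\lambda)>0$,
\begin{equation}\label{eq:v}
|ty-v|\le C\|\Delta\|/\sqrt\delta,\qquad\delta|v|^2\gtrsim\delta^{1/\gamma-1}/M .
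\end{equation}

\emph{Example 1.} Let $w_j$ be the fraction of the features in $(x_{j-1},x_j]$. With high probability, all $w_j$ lie in $[\delta/2,2\delta]$. By \eqref{eq:normal},
\[
\lambda(\delta+\Delta_j-\Delta_{j-1})=w_j\sum_{x'\ge x_j}\rho(x').
\]
Divide by $w_j$ and subtract the same identity for $j+1$. This gives
\[
\frac{\delta^2}\lambda y_j=v_j+\frac\delta{w_j}(\Delta_j-\Delta_{j-1})-\frac\delta{w_{j+1}}(\Delta_{j+1}-\Delta_j),\qquad v_j=\frac{\delta^2}{w_j}-\frac{\delta^2}{w_{j+1}},
\]
which proves the first part of \eqref{eq:v}. Also $|v_j|\ge|w_{j+1}-w_j|/4$. Condition on the totals $w_j+w_{j+1}$ for even $j\in J$, which are all at least $\delta$ with high probability. The corresponding differences $M(w_{j+1}-w_j)$ are independent sums of at least $M\delta$ symmetric signs. With high probability, a fixed fraction of them exceed $\sqrt{M\delta}/2$ in absolute value. Thus $\delta|v|^2\ge cN\delta^2/M\gtrsim\delta/M$.

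\emph{Example 2.} Let $\xi_i=(\psi(x,\omega_i)/\beta)_{x\ge1}\in\{\pm1\}^N$, with mean $\bar\xi$, and let $V=M^{-1}\sum_i\xi_i\xi_i^\top-\bar\xi\bar\xi^\top$. The coordinates of $\bar\xi$ are independent, so Chebyshev's inequality gives $N/(2M)\le|\bar\xi|^2\le2N/M$ with high probability. Since $N\le M/\log^2n$, Lemma~\ref{lem:conc} then gives $I/4\preceq V\preceq3I/2$ with high probability. Subtract $\beta\bar\xi$ times the equation \eqref{eq:normal} at $x=0$ from the equations at $x\ge1$. As $\hat f(0)=1+\Delta(0)$, we obtain
\[
\frac{\beta^2\delta}\lambda y=v+V^{-1}\big((\Delta_j)_{j\in J}-\beta\Delta(0)\bar\xi\,\big),\qquad v=-\beta V^{-1}\bar\xi .
\]
Here $|\Delta(0)|\le\sqrt2\|\Delta\|$ and $\delta|v|^2\ge c\beta^2/M\ge c\sqrt\delta/M$. This proves the claim.

\medskip
The noise is symmetric and independent of the features. Hence \eqref{eq:z}, \eqref{eq:v} and $z^\top v\le0$ hold together with probability at least $1/2-o(1)$. On that event, for every $\lambda$,
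\[
\tfrac12(1+t)^2\min\{|z|^2,|v|^2\}\le t^2|z|^2+|v|^2\le|tz-v|^2\le C(1+t)^2\|\Delta\|^2/\delta .
\]
The factor $(1+t)^2$ cancels, and
\[
\|\Delta\|^2\gtrsim\min\Big\{\frac1{n\delta},\frac{\delta^{1/\gamma-1}}M\Big\}\gtrsim n^{\gamma-1}M^{-\gamma}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

By Theorems~\ref{thm:third} and~\ref{thm:second}, \eqref{eq:moment} holds uniformly on $\mathcal P_\gamma$. The upper bounds follow from Theorem~\ref{thm:upper}. We take $\lambda=n^{-1/(2r+\gamma)}$ for RQMC, and $\lambda=\min\{n^{-1/(2r+\gamma)},C_1Mn^{-1}\log n\}$ for MC.

For the lower bounds, it suffices to treat each term separately. The examples extend to $p>1$ by adding unused coordinates.

\paragraph{The term $n^{-2r/(2r+\gamma)}$, for every estimator.}
Let $\delta$ be the smallest number of the form $2^{-k}$ that is at least $n^{-\gamma/(2r+\gamma)}$. Use the feature map, the design and the atoms $x_j$, $j\in J$, of Appendix~\ref{pf:oracle} for this $\delta$. Consider all targets $f$ that equal $\pm(n\delta)^{-1/2}$ on these atoms and vanish elsewhere. They satisfy $|f|\le1$ and $\|f\|^2\le1/(n\delta)$.

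Each such target is $f=Lg_1$ with $\|g_1\|\le4\delta^{-1/\gamma}\|f\|$. In Example 1, $g_1$ is $-\delta^{-2}$ times the second difference of $f$ along the block. In Example 2, $L$ multiplies $f$ by $\sqrt2\,\delta^{3/2}$. So $f=L^rg$ with $g=L^{1-r}g_1$, and H\"older's inequality gives
\[
\|g\|\le\|g_1\|^r\|f\|^{1-r}\le4\delta^{-r/\gamma}(n\delta)^{-1/2}\le4 .
\]
All these problems therefore belong to $\mathcal P_\gamma$.

Two targets that differ in one sign give sample laws with Kullback--Leibler divergence $2$. By Assouad's lemma \citep[Theorem 2.12]{Tsy}, every estimator gets at least $e^{-2}|J|/4$ signs wrong in expectation for one of the targets. Each wrong sign costs at least $1/n$ in squared norm. The risk is thus $\gtrsim1/(n\delta)\gtrsim n^{-2r/(2r+\gamma)}$.

\paragraph{The term $M^{-2r}$, for both methods.}
Take the min kernel, and let $P_X$ be the point mass at $x_0=1/(2M)$. Then $L$ is multiplication by $x_0$, and $f=x_0^r$ gives a problem in $\mathcal P_{1/2}\subseteq\mathcal P_{2/3}$. By a union bound, all features vanish at $x_0$ with probability at least $1/2$. The risk is at least $(2M)^{-2r}/2$.

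\paragraph{The term $M^{-1/\gamma}$, for MC.}
For $\gamma=1/2$ this term is at most $M^{-2r}$. For $\gamma=2/3$, take Example 2 with $M\log^2n\le N\le2M\log^2n$. The $N\times M$ matrix $\Xi=(\psi(x,\omega_i)/\beta)_{x\ge1,\,i\le M}$ has independent symmetric signs as entries. Lemma~\ref{lem:conc}, applied to its rows, gives $\Xi^\top\Xi\succeq NI/2$ with probability $1-o(1)$. On this event, any $w\in\mathbb R^M$ with sum $\bar w$ satisfies
\[
\Big\|\sum_iw_i\psi_{\omega_i}-f\Big\|^2=\frac{(\bar w-1)^2}2+\frac{\beta^2}{2N}|\Xi w|^2\ge\frac{(\bar w-1)^2}2+\frac{\beta^2\bar w^2}{4M}\ge\frac{\beta^2}{8M}\gtrsim M^{-3/2}.
\]

\paragraph{The term $n^{\gamma-1}M^{-\gamma}$, for MC.}
If $M<n^{\gamma/(1+\gamma)}$, this term is at most $M^{-1/\gamma}$. If $M>n^{2/3}$, it is at most $n^{-2r/(2r+\gamma)}$. Theorem~\ref{thm:oracle} covers the remaining range.\qed

\section{Supplementary Technical Lemmas}

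\begin{lemma}[{\citealp[Lemma 1]{Oli}}]\label{lem:conc}
There are absolute constants $C,c>0$ with the following property. If $v_1,\dots,v_k$ are i.i.d.\ in a separable Hilbert space, $\|v_1\|^2\le t$ and $\E[v_1\otimes v_1]\preceq I$, then
\[
\PP\Big(\Big\|\frac1k\sum_{i\le k}v_i\otimes v_i-\E[v_1\otimes v_1]\Big\|>\frac12\Big)\le Ck^2e^{-ck/t}.
\]
\end{lemma}

The cited bound does not depend on the dimension, so it passes to Hilbert spaces through finite-rank projections.

\begin{lemma}\label{lem:walsh}
For $\ell\ne0$, we have $\sigma_\ell^2(\phi)\le2^{p-|\ell|}\VHK(\phi)^2$.
\end{lemma}

\begin{proof}
Let $U=\{j:\ell_j>0\}$. The Walsh functions of level $\ell$ span the same space as the Haar functions in the coordinates $U$ on the dyadic boxes $E$ with sides $2^{1-\ell_j}$. The projection of $\phi$ onto this space has constant modulus $b_E$ on each $E$. This modulus is at most an average of absolute mixed differences of $\phi$, in the coordinates $U$, over boxes inside $E$. By the consequence of \eqref{eq:HK} for Vitali variations, $\sum_Eb_E\le\VHK(\phi)$. Hence $\sigma_\ell^2(\phi)=2^{|U|-|\ell|}\sum_Eb_E^2\le2^{p-|\ell|}\VHK(\phi)^2$.
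\end{proof}

\begin{lemma}\label{lem:had}
In Example 2, the columns of $H$ can be ordered so that, for every $M=2^m\ge2$ and every shift of the grid,
\[
\sup_{x,x'}|K_M(x,x')-K(x,x')|\le8\sqrt{\log M}/M .
\]
\end{lemma}

\begin{proof}
The diagonal of $K_M$ is exact, since $\psi(x,\cdot)^2$ is constant. The entries $K_M(0,x)$, $x\ge1$, vanish, because the grid is invariant under $\omega\mapsto\omega+1/2$ and $\psi(x,\cdot)$ changes sign under this map.

Let $x\ne x'$ be nonzero, and suppose first that $M\le2N$. Along the grid, $t$ is constant and $j$ runs twice through a residue class $A$ modulo $2N/M$, which has $M/2$ elements. Thus
\[
|K_M(x,x')|=\frac{2\beta^2}M\Big|\sum_{j\in A}H_{xj}H_{x'j}\Big| .
\]
The signs $H_{xj}H_{x'j}$ sum to zero over all $j$. Order the columns at random. By Hoeffding's inequality for sampling without replacement, the sum over $A$ exceeds $2\sqrt{M\log(2N)}$ in absolute value with probability at most $2(2N)^{-4}$. There are at most $2N^3$ choices of $(x,x',M,A)$, so some ordering avoids all these events. For this ordering,
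\[
|K_M(x,x')|\le\frac4M\sqrt{\frac{M\log(2N)}N}\le\frac{8\sqrt{\log M}}M .
\]
For $M=2N$ the sum is zero. For $M>2N$ the grid is a union of grids of size $2N$, so the error is zero again.
\end{proof}

Any initial segment of the shifted van der Corput sequence splits into $O(\log M)$ shifted dyadic grids. Both examples therefore also satisfy the deterministic bound $\sup|K_M-K|=O(M^{-1}\log^{3/2}M)$ for all $M\ge2$, as in KRR Condition 1(ii) of \citet{HH}.

\end{document}
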